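\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Problem}[Theorem]{Problem}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\calC{\mathcal C}
\def\calX{\mathcal X}
\def\calY{\mathcal Y}
\def\E{\mathbf E}
\def\Prob{\mathbf P}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\ph{\varphi}
\def\hyb{\varrho^{\mathrm{hyb}}}
\def\hybn{\varrho^{\mathrm{hyb}}_{\mathrm{norm}}}
\def\KL{\mathrm{KL}}

\begin{document}

\title{\bf How Often Does Discrete MDL\\ Change Its Model on I.I.D.\ Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
On a countable class of i.i.d.\ models containing the true distribution
$\mu$, the two-part Minimum Description Length (MDL) estimator stabilizes
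almost surely. We determine how far this assertion can be made quantitative,
assuming that ties are broken by a fixed order. For every prior $w$ and every
$n$ above an absolute constant, the worst-case expected number of model
changes in $n$ steps is
\[
  \min\Big\{n,\ \sqrt n\sum_{\nu\neq\mu}\min\{1,w_\nu/w_\mu\}\Big\}
\]
within absolute constant factors. The lower bound uses a class and a finite
alphabet which depend on $w$ and $n$. The upper bound follows from an
inequality for arbitrarily coupled random walks driven by i.i.d.\ data: the
expected number of changes of the lead is at most $31\sqrt n$ times the
expected number of new leaders. If infinite observation spaces are admitted,
then a nondecreasing function $f$ is an eventual lower bound for some fixed
i.i.d.\ class if and only if $\sum f(n)n^{-3/2}<\infty$. For a fair coin and
the rational Bernoulli class with Kolmogorov complexity weights, normalized
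hybrid MDL has cumulative square loss $n^{1/2-o(1)}$, whereas static and
dynamic MDL have bounded loss. Examples show that the square root bound fails
for Markov chains and for independent models which vary with time.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A learner who follows the Minimum Description Length (MDL) principle holds
one explanation at a time, namely the model which gives the shortest two-part
code for the data seen so far. Having a single model is a main reason to
prefer MDL to a Bayes mixture. When the data arrive online, however, each new
observation may overturn the choice. We would like to know how often this
happens.

For countable i.i.d.\ classes which contain the true distribution $\mu$, it
happens only finitely often, almost surely \cite{BC91}. Poland and Hutter
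\cite{PH05} call this \emph{stabilization}. They extend it to independent
models whose nonzero probabilities are bounded away from zero, and they give
counterexamples for more general classes. Their motivation is prediction. The
static and the dynamic MDL predictor always have total expected square loss
$O(w_\mu^{-1})$, where $w_\mu$ is the prior weight of $\mu$. The third,
\emph{hybrid} predictor is disturbed by changes of the model, and no loss
bound is given for it. Leike and Hutter \cite{LH14} strengthen the
counterexamples and count the oscillations of a likelihood ratio which exceed
a given amplitude. An arbitrarily small oscillation can change the MDL
estimator, so upcrossing inequalities do not bound the number of changes.

For two i.i.d.\ models, a change is a level crossing of a random walk.
Erd\H{o}s and Hunt \cite{EH53} show that a walk with symmetric continuous
steps changes sign $O(\sqrt n)$ times in $n$ steps, in expectation.
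Siegmund-Schultze and von Weizs\"acker \cite{SW07} prove that any fixed walk
crosses a fixed level at time $n$ with probability $O(n^{-1/2})$. Summing
such estimates over all pairs of $N$ models costs a factor $N^2$. Devroye,
Lugosi, and Neu \cite{DLN13} obtain $O(\sqrt{n\ln N})$ changes of the lead,
for $n\geq\ln N$, when $N$ cumulative losses are perturbed by
\emph{independent} simple random walks. Log-likelihoods of the same data are
dependent, and we will see that this matters. Closest in method is Kane's
theorem \cite{Kan14} that an intersection of $N$ halfspaces in the
$n$-dimensional Boolean cube has average sensitivity $O(\sqrt{n\ln N})$. All
these bounds deteriorate with $N$ and give nothing for an infinite class.

We settle the question for countable i.i.d.\ classes containing $\mu$, with
ties broken by a fixed order. Put
\begin{equation}\label{eqNmu}
  N_\mu=\sum_{\nu\neq\mu}\min\Big\{1,\frac{w_\nu}{w_\mu}\Big\}\ <\ w_\mu^{-1}.
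\end{equation}
For \emph{every} prior and every $n$ above an absolute constant, we construct
a class on which MDL is expected to change its model
$\Omega(\min\{n,N_\mu\sqrt n\})$ times in $n$ steps
(Theorem \ref{thLower}). No i.i.d.\ class is worse by more than a constant
factor, whatever its observation space (Corollary \ref{corUpper}). For the
uniform prior on $N$ models, Bernoulli distributions suffice, and our two
bounds differ by the factor $\sqrt\pi$ as $n\to\infty$. The upper bound
comes from Theorem \ref{thRace}, which needs no assumption on moments, on
dimension, or on the dependence between the scores of different models.

Section \ref{secSetup} fixes the notation. Sections \ref{secLead} and
\ref{secLower} contain the upper and the lower bounds. In Section
\ref{secFixed} the class is held fixed while $n$ grows, which leads to an
integral test. Section \ref{secHybrid} draws the consequences for hybrid MDL.
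Section \ref{secBeyond} shows that the i.i.d.\ assumption is needed, and
Section \ref{secDisc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup and Notation}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

As in \cite{PH05}, we write $x_{1:t}=x_1\ldots x_t$ and $x_{<t}=x_{1:t-1}$.
The observation space $\calX$ may be any measurable space. An
\emph{i.i.d.\ class} $\calC$ is a countable set of distinct probability
distributions on $\calX$, with weights $w_\nu>0$ such that
$\sum_\nu w_\nu\leq1$. We identify the models with their densities with
respect to a common reference measure, which for a finite alphabet is the
counting measure, and set $\nu(x_{1:t})=\prod_{s\leq t}\nu(x_s)$. The data are
drawn from some $\mu\in\calC$, to which $\Prob$ and $\E$ refer. The MDL
estimator is
\[
  \nu^x=\arg\max_{\nu\in\calC}\ w_\nu\nu(x).
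\]
Throughout the paper, \emph{ties are broken by a fixed linear order} of
$\calC$. All results hold for every such order. (A rule which depends on time
may cause a change in every step, see \cite[Example 17]{PH05}.)

The ratio $\nu(x_{1:t})/\mu(x_{1:t})$ is a nonnegative supermartingale
starting at one. Hence $\sum_\nu w_\nu\nu(x_{1:t})/\mu(x_{1:t})$ is almost
surely finite, and the maximum is attained. Moreover, Ville's maximal
inequality gives
\begin{equation}\label{eqVille}
  \Prob\big(\exists t\geq0:\ w_\nu\nu(x_{1:t})\geq w_\mu\mu(x_{1:t})\big)
  \ \leq\ \min\{1,w_\nu/w_\mu\}.
\end{equation}
This is the estimate behind \cite[Theorem 21]{PH05}.

\begin{Def}\label{defCD}
The \emph{number of changes} and the \emph{number of new models} up to time
$n$ are
\[
  C_n=\big|\{1\leq t\leq n:\nu^{x_{1:t}}\neq\nu^{x_{<t}}\}\big|
  \quad\text{and}\quad
  D_n=\big|\{\nu^{x_{1:t}}:0\leq t\leq n\}\big|-1.
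\]
\end{Def}

Clearly $D_n\leq C_n\leq n$. Also, $D_n$ is at most the number of false models
which are ever selected. So (\ref{eqNmu}) and (\ref{eqVille}) imply
\begin{equation}\label{eqD}
  \E D_n\leq N_\mu .
\end{equation}
The difficulty is to count the returns to models which were selected before.

We use two classical facts. By Hoeffding's lemma \cite{Hoe63}, if $G$ is a sum
of $t$ independent $[-1,1]$-valued variables minus its mean, then
$\E e^{\lambda G}\leq e^{\lambda^2t/2}$ for all real $\lambda$. By the local
limit theorem \cite[Chapter VII]{Fel68},
\begin{equation}\label{eqLLT}
  \beta_s(b):=\binom sb2^{-s}
  =\sqrt{\frac2{\pi s}}\,\exp\Big(-\frac{2(b-s/2)^2}{s}+o(1)\Big)
\end{equation}
as $s\to\infty$, uniformly for $|b-s/2|\leq s^{3/5}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Changes of the Lead}\label{secLead}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

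In this section we only use that log-likelihoods are additive. We therefore
work in a more general setting.

\begin{Def}
Let $x_1,x_2,\ldots$ be i.i.d.\ with an arbitrary distribution on $\calX$. A
\emph{race} is a countable, linearly ordered set $T$ of \emph{runners},
together with numbers $a_i\in\mathbb R$ and measurable functions
$v_i:\calX\to[-\infty,\infty)$ for $i\in T$. The \emph{score} of $i$ at time
$t$ is $a_i+\sum_{s\leq t}v_i(x_s)$. Runner $k$ is \emph{ahead} of $i$ if its
score is larger, or if the scores agree and $k$ precedes $i$ in the order. We
require that almost surely there is at each time a \emph{leader}, that is, a
runner with finite score who is ahead of all others. The race is
\emph{finite} if $T$ is finite and all $v_i$ are real valued.
\end{Def}

We define $C_n$ and $D_n$ as before, with the leader in place of the MDL
estimator. MDL is the race with $a_\nu=\ln w_\nu$ and $v_\nu=\ln\nu$.

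The following lemma is the central step. Its proof uses a potential which
averages, for each runner, a sign over \emph{all} runners ahead of it. The
idea of paying for events at the top of a ranking with events further down
comes from the analysis of arrangements in computational geometry
\cite{CS89,Tag96}. Bounding a number of crossings by a correlation with a sum
of signs is the method of \cite{SW07,Kan14}. The control of a data-dependent
choice by its entropy is standard, see e.g.\ \cite{RZ16}.

\begin{Lemma}\label{lemPot}
Consider a finite race with $N$ runners and a set $A\subseteq T$ of $m\geq1$
runners. Let $B_n$ be the number of pairs $(i,t)$ with $i\in A$ and
$1\leq t\leq n$ such that $i$ gains or loses the lead in step $t$. Then for all
$n\geq1$,
\begin{align*}
  (i)\quad&\E B_n\leq4\,m^{3/4}N^{1/4}\sqrt n\quad\text{and}\\
  (ii)\quad&\E C_n\leq(N-1)\big(\sqrt{2n}+1\big).
\end{align*}
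\end{Lemma}

\begin{proof}
For $(i)$, put $M=m$ and $H=\ln(mN)$. For $(ii)$, take $A=T$, so that
$B_n=2C_n$, and put $M=N-1$ and $H=0$. We treat both cases together.

\emph{The potential.} Give runner $k$ the mass $\pi_k=1$ if $k\in A$, and
$\pi_k=1/N$ otherwise. Let $V_i(x)$ be the set of runners ahead of $i$ after
the string $x$. For $i\in A$, $k\neq i$, and $z\in\calX$, define
\[
  p_{ki}(x)=\begin{cases}\pi_k/\pi(V_i(x))&\text{if }k\in V_i(x),\\
  0&\text{otherwise,}\end{cases}
  \qquad
  g_{ki}(z)=\operatorname{sgn}\big(v_k(z)-v_i(z)\big),
\]
and $\ph_i(x,z)=\sum_{k\neq i}p_{ki}(x)g_{ki}(z)$. Thus $\ph_i(x,z)=0$ if $i$
leads after $x$. Otherwise it is the $\pi$-weighted average of $g_{ki}(z)$
over $k\in V_i(x)$. We claim that
\begin{equation}\label{eqMono}
  \ph_i(xz,z)-\ph_i(x,z)\ \geq\
  \mathbf 1\{\text{$i$ gains or loses the lead from $x$ to $xz$}\}.
\end{equation}
Every $k\in V_i(xz)\setminus V_i(x)$ has $g_{ki}(z)=1$, and every
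$k\in V_i(x)\setminus V_i(xz)$ has $g_{ki}(z)=-1$. Here we use that the
tie-breaking order is fixed. Suppose that $V_i(x)$ and $V_i(xz)$ are both
nonempty. Pass from the first set to their union, and from there to the second
set. This adds values $+1$ and then removes values $-1$. Neither operation
lowers an average of numbers in $[-1,1]$. If exactly one of the sets is empty,
then $\ph_i$ moves from $0$ to $1$ or from $-1$ to $0$. If both are empty, it
stays at $0$. This proves (\ref{eqMono}).

\emph{Telescoping.} Below, $\sum_{k,i}$ ranges over $i\in A$ and $k\neq i$.
Always $\sum_{k,i}p_{ki}(x)\leq M$. Let $\Phi=\sum_{i\in A}\ph_i$, and let
$\bar\Phi(x)$ be the expectation of $\Phi(x,z)$ for a fresh observation $z$.
Then $|\bar\Phi|\leq M$. By independence,
$\E\Phi(x_{<t},x_t)=\E\bar\Phi(x_{<t})$. The scores at time $t$ do not depend
on the order of $x_1,\ldots,x_t$. Consequently
\[
  \E\Phi(x_{1:t},x_t)=\frac1t\sum_{s=1}^t\E\Phi(x_{1:t},x_s)
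  =\E\bar\Phi(x_{1:t})+\frac{R_t}t,
\]
where
\[
  R_t=\E\sum_{k,i}p_{ki}(x_{1:t})\,G_{ki}
  \quad\text{and}\quad
  G_{ki}=\sum_{s=1}^t\big(g_{ki}(x_s)-\E g_{ki}(x_s)\big).
\]
Summing (\ref{eqMono}) over $i$ and $t$, we obtain
\begin{equation}\label{eqTele}
  \E B_n\ \leq\ 2M+\sum_{t=1}^n\frac{R_t}t.
\end{equation}

\emph{Estimating $R_t$.} We compare $p_{ki}=p_{ki}(x_{1:t})$ with the
deterministic numbers $q_{ki}=\pi_k/m$. Their sum is $m-1+(N-m)/N$, which is
at most $M$ in both cases. For $p\geq0$, $q>0$, and real $u$, we have
$pu\leq p\ln(p/q)-p+qe^u$, with $0\ln0=0$. Take
$u=\lambda G_{ki}-\lambda^2t/2$ with $\lambda>0$, so that $\E e^u\leq1$ by
Hoeffding's lemma. Summation gives
\begin{equation}\label{eqEnt}
  \lambda R_t\ \leq\ \frac{M\lambda^2t}2+M+
  \E\sum_{i\in A:\,V_i\neq\emptyset}\Big(\ln\frac m{\pi(V_i)}-1\Big),
\end{equation}
where $V_i=V_i(x_{1:t})$. Rank the members of $A$ at time $t$. The one in
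position $b\geq2$ has $\pi(V_i)\geq b-1$. Since
\[
  \prod_{b=2}^m\frac m{b-1}=\prod_{j=1}^{m-1}\Big(1+\frac1j\Big)^j\leq e^{m-1},
\]
these runners together contribute at most $0$ to the last sum in
(\ref{eqEnt}). The member in position one contributes nothing if it leads the
race, which it does in case $(ii)$. Otherwise it has $\pi(V_i)\geq1/N$ and
contributes at most $\ln(mN)$. Hence the sum is at most $H$. Optimizing
$\lambda$ yields $R_t\leq\sqrt{2tM(M+H)}$.

With $\sum_{t\leq n}t^{-1/2}\leq2\sqrt n-1$, inequality (\ref{eqTele}) becomes
\[
  \E B_n\ \leq\ 2M+\sqrt{2M(M+H)}\,\big(2\sqrt n-1\big).
\]
This implies $(ii)$. In case $(i)$, we have $M+H\leq2\sqrt{mN}$, because
$m\leq N$ and $\ln y\leq\sqrt y$. So both $2M$ and $\sqrt{2M(M+H)}$ are at most
$2m^{3/4}N^{1/4}$, and $(i)$ follows.
\end{proof}

Next we replace the number of runners by the number of those who actually
lead. We cannot just restrict the race to them, since they are selected by the
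data. Instead we admit each runner when it first leads, and group the
admissions dyadically, as in the logarithmic method for data structures
\cite{BS80}. It is essential that the exponent of $m$ in Lemma
\ref{lemPot}$(i)$ exceeds $\frac12$.

\begin{Theorem}\label{thRace}
In every race and for all $n\geq1$,
\[
  \E C_n\ \leq\ 31\sqrt n\ \E D_n .
\]
If there are only $N$ runners, then also $\E C_n\leq(N-1)(\sqrt{2n}+1)$.
\end{Theorem}

\begin{proof}
We first reduce to finite races. Given $\eta>0$, keep a finite set of runners
which with probability at least $1-\eta$ contains all leaders up to time $n$.
Then replace the value $-\infty$ of the $v_i$ by a negative constant. If its
modulus is large enough, the resulting finite race has the same leaders at
times $0,\ldots,n$ as the original one with probability at least $1-2\eta$.
Thus $\E C_n$ and $\E D_n$ change by at most $2\eta n$, and we may let
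$\eta\to0$. The second assertion is now Lemma \ref{lemPot}$(ii)$.

For the first assertion, let $\tau_i\in\{0,1,\ldots,\infty\}$ be the first time
at which $i$ leads. Exactly $D_n$ changes install a runner who never led
before. Consider any other change, say from $i$ to $k$ in step $t\leq n$. Then
$\tau=\max\{\tau_i,\tau_k\}$ satisfies $1\leq\tau<t$. The highest binary digit
in which $\tau$ and $t$ differ determines a power of two $L$ and an odd multiple
$u$ of $L$ with
\[
  u-L\leq\tau<u\leq t<u+L .
\]
We charge the change to the pair $(L,u)$. Note that $u\leq n$.

For each power of two $L$ and each odd multiple $u\leq n$ of $L$, define
\[
  T_u=\{j:\tau_j<u\}\quad\text{and}\quad
  A_u=\{j:\max\{1,u-L\}\leq\tau_j<u\}.
\]
Both sets are determined by $x_{<u}$. Conditionally on $x_{<u}$, the runners in
$T_u$ form a finite race, which starts from their scores at time $u-1$ and is
driven by $x_u,x_{u+1},\ldots$ A change charged to $(L,u)$ takes place between
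two members of $T_u$, at least one of which is in $A_u$. So it is also a change
in the smaller race, within its first $L$ steps. By Lemma \ref{lemPot}$(i)$, the
expected number of changes charged to $(L,u)$ is at most
$4\sqrt L\,\E\big[|A_u|^{3/4}|T_u|^{1/4}\big]$.

Fix $L$. There are at most $n/L$ values of $u$, and the sets $A_u$ are disjoint
with $\sum_u|A_u|\leq D_n$. If $A_u\neq\emptyset$, then
$|T_u|\leq D_n+1\leq2D_n$. H\"older's inequality gives, for every outcome,
\[
  \sqrt L\sum_u|A_u|^{3/4}|T_u|^{1/4}
  \ \leq\ \sqrt L\,\Big(\frac nL\Big)^{1/4}D_n^{3/4}(2D_n)^{1/4}
  \ =\ (2nL)^{1/4}D_n .
\]
Summing over the powers of two $L\leq n$, we conclude
\[
  \E C_n\ \leq\ \Big(1+\frac{4\cdot2^{1/4}}{1-2^{-1/4}}\sqrt n\Big)\E D_n
  \ \leq\ (1+30\sqrt n)\,\E D_n. \qedhere
\]
\end{proof}

Together with (\ref{eqD}), this gives the quantitative form of stabilization.

\begin{Cor}\label{corUpper}
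For any i.i.d.\ class containing the true distribution $\mu$ and all $n\geq1$,
\[
  \E C_n\ \leq\ 31\,N_\mu\sqrt n\ \leq\ 31\,w_\mu^{-1}\sqrt n.
\]
\end{Cor}

The same bound holds for classification and regression with i.i.d.\ inputs.
There one takes the input together with the output as the observation, and the
density of the input cancels from all comparisons.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{secLower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We start with Bernoulli classes, whose members we identify with their
parameters, and let $\mu$ be the fair coin. The estimator depends only on the
length $t$ of the data and on the number $b$ of ones. Denote it by $\vt(t,b)$.
Call $b\in\{0,\ldots,t-1\}$ \emph{critical at time $t$} if
$\vt(t,b)\neq\vt(t,b+1)$. If the number of ones in $x_{<t}$ is critical at time
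$t$, then at least one of the two values of $x_t$ causes a change. Therefore
\begin{equation}\label{eqCrit}
  \Prob\big(\nu^{x_{1:t}}\neq\nu^{x_{<t}}\big)\ \geq\
  \frac12\sum_{b\text{ critical at time }t}\beta_{t-1}(b).
\end{equation}

\begin{Lemma}\label{lemGrid}
Let the class consist of the parameters $\vt_j=\frac12+j\eps$ for
$0\leq j\leq r$, with equal weights. If $r\eps\leq\frac14$ and $t\eps\geq2$,
then the interval $[\frac t2-1,\frac t2+r\eps t]$ contains at least $r$ numbers
which are critical at time $t$.
\end{Lemma}

\begin{proof}
For $1\leq j\leq r$, the log-likelihood of $\vt_j$ minus that of $\vt_{j-1}$ is
\[
  \int_{\vt_{j-1}}^{\vt_j}\frac{b-tu}{u(1-u)}\,du .
\]
It has the sign of $b-t\alpha_j$, where $\alpha_j$ is the mean of the
probability density on $[\vt_{j-1},\vt_j]$ proportional to $1/(u(1-u))$. On
$[\frac12,\frac34]$ the latter function lies between $4$ and $\frac{16}3$, so
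the density is at least $\frac3{4\eps}$. Hence $\alpha_j$ has distance at least
$\frac38\eps$ from both ends of its interval, and
$t\alpha_{j+1}-t\alpha_j\geq\frac34t\eps>1$.

As the $\alpha_j$ increase, we have $\vt(t,b)\leq\vt_{j-1}$ for $b<t\alpha_j$
and $\vt(t,b)\geq\vt_j$ for $b>t\alpha_j$. So each of the $r$ disjoint intervals
$[t\alpha_j-1,t\alpha_j]$ contains a critical number.
\end{proof}

\begin{Example}\label{exUniform}
Fix $N\geq2$ and take the class of Lemma \ref{lemGrid} with $r=N-1$ and
$\eps=n^{-3/4}$. For $2n^{3/4}\leq t\leq n$, the critical numbers of the lemma
are within $o(\sqrt t)$ of $\frac t2$, uniformly as $n\to\infty$. By
(\ref{eqLLT}) and (\ref{eqCrit}), a change in step $t$ has probability at least
$(1-o(1))\,r/\sqrt{2\pi t}$. Thus
\[
  \E C_n\ \geq\ (1-o(1))\,(N-1)\sqrt{2n/\pi}.
\]
This is the second bound of Theorem \ref{thRace} up to the factor $\sqrt\pi$.
In particular, the dependence on $N$ is linear, in contrast to the factor
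$\sqrt{\ln N}$ for independent perturbations \cite{DLN13}.
\end{Example}

The example relies on equal weights, since its models have almost the same
likelihood. One might hope to avoid the changes by spreading the weights. The
next theorem shows that nothing can be gained beyond what $N_\mu$ already
accounts for. The idea is to add rare symbols, a single occurrence of which
cancels the differences between the weights of many models exactly.

\begin{Theorem}\label{thLower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let a
countable family of positive weights with sum at most one be given, one of which
is designated as $w_\mu$, and let $n\geq n_0$. Then there is an i.i.d.\ class
over a finite alphabet, with exactly these weights, such that
\[
  \E C_n\ \geq\ c\,\min\{n,\ N_\mu\sqrt n\}.
\]
\end{Theorem}

\begin{proof}
Denote the other weights by $w_i$ and put $q_i=\min\{1,w_i/w_\mu\}$. We may
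assume $N_\mu>0$, and we take $n_0\geq1024$.

\emph{Grouping the weights.} Choose a finite index set $F$ with
$Q=\sum_{i\in F}q_i\geq N_\mu/2$. If $Q<2$, let $r=1$, $F_1=F$, and
$\sigma=Q/2$. Otherwise let $\sigma=1$ and
$r=\min\{\lfloor Q/2\rfloor,\lfloor\sqrt n\rfloor\}$, and greedily form disjoint
sets $F_1,\ldots,F_r\subseteq F$, each with $q$-sum in $[1,2)$. This is possible
because $q_i\leq1$. In both cases,
\begin{equation}\label{eqGroups}
  \sum_{i\in F_j}q_i\geq\sigma\ \text{ for all }j,\qquad r\leq\sqrt n,\qquad
  \sigma r\geq\tfrac18\min\{N_\mu,\sqrt n\}.
\end{equation}
For each $j$, partition $[0,\sigma)$ into half-open intervals $J_i$, $i\in F_j$,
with lengths proportional to $q_i$. Then $0<|J_i|\leq q_i$. The endpoints of all
these intervals cut $[0,1)$ into a finite set $\calY$ of cells.

\emph{The class.} The alphabet is $\{0,1,\bot\}\cup\calY$. Let $\eps=8/n$ and
$\vt_j=\frac12+j\eps$, and note that $r\eps\leq\frac14$. The true distribution is
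\[
  \mu(0)=\mu(1)=\tfrac12\big(1-\tfrac1n\big),\qquad
  \mu(y)=\frac{|y|}n\ \text{ for }y\in\calY,\qquad\mu(\bot)=0 .
\]
For $i\in F_j$, set $\nu_i(1)=(1-\frac1n)\vt_j$,
$\nu_i(0)=(1-\frac1n)(1-\vt_j)$, and
\[
  \nu_i(y)=\frac{w_\mu}{w_i}\,\mu(y)\ \text{ if }y\subseteq J_i,\qquad
  \nu_i(y)=0\ \text{ for all other }y\in\calY .
\]
The mass of $\nu_i$ on $\calY$ is $w_\mu|J_i|/(w_in)\leq1/n$. The remaining mass
goes to $\bot$. Indices outside $F_1\cup\ldots\cup F_r$ receive distinct
distributions concentrated on $\{0,1\}$. All models are then distinct.

\emph{Counting changes.} Fix $t$ with $n/2<t\leq n$. Consider the event that
$x_{<t}$ contains exactly one symbol other than a bit, that this symbol is a
cell $y\subseteq[0,\sigma)$, and that $x_t$ is a bit. Its probability is
\[
  (t-1)\,\frac\sigma n\Big(1-\frac1n\Big)^{t-1}\ \geq\ \frac\sigma{3e}.
\]
Condition on this event, on $y$, and on the position of $y$. The other $t-1$
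symbols of $x_{1:t}$ are independent fair bits. Exactly $r+1$ models give
positive probability to $y$, namely $\mu$ and one model from each $F_j$. All of
them satisfy $w_\nu\nu(y)=w_\mu\mu(y)$, and the factors $1-\frac1n$ are common
to them. So at times $t-1$ and $t$, the estimator behaves like the one in Lemma
\ref{lemGrid} after $t-2$ and $t-1$ bits, respectively.

Since $(t-1)\eps\geq2$, the lemma provides $r$ numbers $b$ which are critical at
time $t-1$ and satisfy $|b-\frac{t-2}2|\leq8\sqrt n+1$. By (\ref{eqLLT}), each
has $\beta_{t-2}(b)\geq c_1/\sqrt n$ for an absolute constant $c_1>0$, provided
that $n_0$ is large enough. Using (\ref{eqCrit}) and summing over at least $n/2$
values of $t$, we get
\[
  \E C_n\ \geq\ \frac n2\cdot\frac\sigma{3e}\cdot\frac{c_1r}{2\sqrt n}.
\]
The assertion follows from (\ref{eqGroups}).
\end{proof}

We combine this with Corollary \ref{corUpper} and $C_n\leq n$.

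\begin{Cor}\label{corExact}
For every prior, every choice of the true weight $w_\mu$, and every $n\geq n_0$,
\[
  c\,\min\{n,N_\mu\sqrt n\}\ \leq\ \sup_{\calC}\E C_n\ \leq\
  31\min\{n,N_\mu\sqrt n\},
\]
where $\calC$ ranges over all i.i.d.\ classes with this prior, or only over those
with a finite alphabet.
\end{Cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fixed Classes}\label{secFixed}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The classes of the last section depend on the horizon $n$. A single class cannot
keep up the order $\sqrt n$ forever, because a false model of small weight
competes with $\mu$ on essentially one time scale. The next lemma makes this
precise. For $\nu\neq\mu$ and $j\geq0$, let
\[
  P_j(\nu)=\Prob\big(\exists t\in[2^j,2^{j+1}]:\
  w_\nu\nu(x_{1:t})\geq w_\mu\mu(x_{1:t})\big).
\]

\begin{Lemma}\label{lemScales}
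For every $\nu\neq\mu$ in an i.i.d.\ class, $\sum_jP_j(\nu)$ is finite. If
$w_\nu\leq w_\mu/4$, then this sum is at most $36\,w_\nu/w_\mu$.
\end{Lemma}

\begin{proof}
Write $\omega=w_\nu/w_\mu$, $\Lambda_t=\nu(x_{1:t})/\mu(x_{1:t})$, and
$Z_t=\omega\Lambda_t$. Since $\nu\neq\mu$, the number $h=1-\E\sqrt{\Lambda_1}$
lies in $(0,1]$. We have
$\E[\sqrt{\Lambda_{t+s}}\,|\,x_{1:t}]=(1-h)^s\sqrt{\Lambda_t}$, so
$\sqrt{\Lambda_t}$ is a supermartingale.

Only finitely many $j$ satisfy $2^jh<1$. Consider one of them, and assume
$\omega\leq\frac14$. Let $s=2^{j+1}$, and let $\tau$ be the minimum of $s$ and the
first time with $Z_t\geq1$. Optional stopping gives $\E\Lambda_\tau\leq1$ and
$\E\sqrt{\Lambda_\tau}\geq\E\sqrt{\Lambda_s}\geq1-hs$. Hence
$\E(\sqrt{\Lambda_\tau}-1)^2\leq2hs$. If $Z_\tau\geq1$, then
$(\sqrt{\Lambda_\tau}-1)^2\geq1/(4\omega)$. So $P_j(\nu)\leq16\,\omega h2^j$, and
these $j$ contribute at most $32\omega$ in total.

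Now let $2^jh\geq1$, with $\omega$ arbitrary. The function
$\psi(z)=\min\{z,\sqrt z\}$ is concave and increasing, so $\psi(Z_t)$ is a
supermartingale. Let $\tau$ be the first $t\in[2^j,2^{j+1}]$ with $Z_t\geq1$, and
$\tau=2^{j+2}$ if there is none. In the former case,
\[
  \E\big[\psi(Z_{2^{j+2}})\,\big|\,x_{1:\tau}\big]\leq(1-h)^{2^{j+1}}\sqrt{Z_\tau}
  \leq e^{-2}\sqrt{Z_\tau}\leq\psi(Z_\tau)-\tfrac12 .
\]
Together with $\E\psi(Z_\tau)\leq\E\psi(Z_{2^j})$, this shows
\[
  \tfrac12P_j(\nu)\ \leq\ \E\psi(Z_{2^j})-\E\psi(Z_{2^{j+2}}).
\]
The right hand sides telescope, separately for even and odd $j$. As
$\E\psi(Z_t)\leq\omega$, these $j$ contribute at most $4\omega$.
\end{proof}

\begin{Theorem}\label{thTest}
$(i)$ Every i.i.d.\ class containing the true distribution satisfies
\[
  \sum_{n=1}^\infty\frac{\E C_n}{n^{3/2}}<\infty,
  \quad\text{and in particular}\quad\E C_n=o(\sqrt n).
\]
$(ii)$ Let $f\geq0$ be nondecreasing with $\sum_nf(n)n^{-3/2}<\infty$. Then there
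is an i.i.d.\ class on an infinite observation space, containing the true
distribution, such that $\E C_n\geq f(n)$ for all large $n$.
\end{Theorem}

\begin{proof}
$(i)$ Condition on $x_{1:2^j}$, discard the models with likelihood zero, and apply
Theorem \ref{thRace} to the next $2^j$ steps. The number of new leaders in this
race is at most the number of false models selected at some time in
$[2^j,2^{j+1}]$. Therefore
\[
  2^{-j/2}\,\E\big[C_{2^{j+1}}-C_{2^j}\big]\ \leq\ 31\sum_{\nu\neq\mu}P_j(\nu).
\]
Only finitely many models have $w_\nu>w_\mu/4$. So by Lemma \ref{lemScales}, the
sum of the right hand sides over $j$ is finite. This gives
\[
  \sum_{t=1}^\infty t^{-1/2}\,\Prob\big(\nu^{x_{1:t}}\neq\nu^{x_{<t}}\big)<\infty,
\]
and the first assertion follows from $\sum_{n\geq t}n^{-3/2}\leq3t^{-1/2}$. The
second one holds since
$n^{-1/2}\,\E C_n\leq\sum_{k\geq n}k^{-3/2}\,\E C_k\to0$.

$(ii)$ With $c$ from Theorem \ref{thLower}, put
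$\omega_j=\frac2cf(2^{j+1})2^{-j/2}+2^{-j}$. As $f$ is nondecreasing, the
hypothesis implies $\sum_j\omega_j<\infty$. Choose $j_0$ with $2^{j_0}\geq n_0$ and
$\sum_{j\geq j_0}\omega_j\leq\frac12$. For $j\geq j_0$, apply Theorem \ref{thLower}
to the horizon $2^j$, the true weight $\frac12$, and one further weight
$\omega_j/2$. We obtain distributions $\mu_j$ and $\nu_j'$ on a finite alphabet
$\calX_j$, between which MDL is expected to change at least $c\,\omega_j2^{j/2}$
times up to time $2^j$.

Let $\calX=\prod_{j\geq j_0}\calX_j$ and $\mu=\prod_{j\geq j_0}\mu_j$, with weight
$\frac12$. Let $\nu_j$ be the same product with the factor $\mu_j$ replaced by
$\nu_j'$, and give it the weight $\omega_j/2$. The likelihood ratio of $\nu_j$ to
$\mu$ depends only on the $j$th coordinates of the observations. Consider the
event that $w_{\nu_i}\nu_i(x_{1:t})<w_\mu\mu(x_{1:t})$ for all $t$ and all
$i\neq j$. It is independent of the $j$th coordinates, and by (\ref{eqVille}) it
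has probability at least $\frac12$. On this event, the estimator is that of the
pair $\{\mu,\nu_j\}$. For $2^j\leq n<2^{j+1}$ we conclude
\[
  \E C_n\ \geq\ \E C_{2^j}\ \geq\ \tfrac c2\,\omega_j2^{j/2}\ \geq\ f(2^{j+1})
  \ \geq\ f(n).\qedhere
\]
\end{proof}

For instance, $\sqrt n/(\ln n\,(\ln\ln n)^2)$ is an eventual lower bound on
$\E C_n$ for some i.i.d.\ class, while $\sqrt n/(\ln n\,\ln\ln n)$ is one for no
such class.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hybrid MDL}\label{secHybrid}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let the alphabet now be finite. The hybrid predictor of
\cite[Definition 16]{PH05} and its normalization are
\[
  \hyb(a|x)=\frac{\nu^{xa}(xa)}{\nu^x(x)}\quad\text{and}\quad
  \hybn(a|x)=\frac{\hyb(a|x)}{\sum_{a'}\hyb(a'|x)}.
\]
The cumulative square loss of a predictor $\varrho$ on i.i.d.\ data is
\[
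  S_{1:n}(\varrho)=\sum_{t=1}^n\E\sum_{a\in\calX}
  \big(\mu(a)-\varrho(a|x_{<t})\big)^2 .
\]
By \cite[Corollary 14]{PH05}, the static predictor $\nu^x(a)$ has loss at most
$21w_\mu^{-1}$ for all $n$, and the dynamic predictor
$w_{\nu^{xa}}\nu^{xa}(xa)/(w_{\nu^x}\nu^x(x))$ has loss at most $8w_\mu^{-1}$.
Counting changes gives a bound for the hybrid one.

\begin{Prop}\label{propHyb}
For any i.i.d.\ class over a finite alphabet which contains the true distribution
$\mu$, and with $\mu(a)\geq\delta>0$ for all $a\in\calX$,
\[
  S_{1:n}(\hybn)\ \leq\ 21w_\mu^{-1}+\frac2\delta\,\E C_n .
\]
This is at most $21w_\mu^{-1}+62\,\delta^{-1}N_\mu\sqrt n$, and for a fixed class
it is $o(\sqrt n)$.
\end{Prop}

\begin{proof}
If $\nu^{xa}=\nu^x$ for all $a$, then $\hybn(\cdot|x)$ is the static prediction.
Otherwise the loss in this step is at most $2$, and a change has conditional
probability at least $\delta$. The last assertions follow from Corollary
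\ref{corUpper} and Theorem \ref{thTest}.
\end{proof}

The exponent $\frac12$ cannot be lowered, even on a standard class. We use the
parameters $\frac12+2^{-j}$, which also appear in the lower bound for static MDL
in \cite{PH06}.

\begin{Theorem}\label{thHyb}
Let a countable Bernoulli class contain the true parameter $\frac12$ and, for all
large $j$, the parameter $\vt_j=\frac12+2^{-j}$ with weight
$w_{\vt_j}\geq j^{-1-o(1)}$. Then each of $\E C_n$, $S_{1:n}(\hyb)$, and
$S_{1:n}(\hybn)$ is at least
\[
  \frac{\sqrt n}{(\ln n)^{1+o(1)}}\qquad\text{as }n\to\infty.
\]
\end{Theorem}

\begin{proof}
Fix $\gamma>1$ and put $t_j=\frac\gamma2\,4^j\ln j$. Let $j$ be large and
$t_j<t\leq\gamma t_j$. We examine $\vt(t,b)$ on the range
$\lfloor t/2\rfloor\leq b\leq\lceil t\vt_j\rceil$, using the bounds
$2(\alpha-\frac12)^2\leq\KL(\alpha\|\frac12)\leq4(\alpha-\frac12)^2$ for the
Kullback-Leibler divergence.

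On this range, $b/t\to\frac12$ uniformly as $j\to\infty$. Hence the finitely many
models $\nu\neq\mu$ with $w_\nu>w_\mu/2$ lose against $\mu$ on the whole range. At
its left end, no likelihood ratio exceeds
$\exp(t\,\KL(\frac bt\|\frac12))\leq e^{1/t}<2$. So all other models lose there
too, and $\mu$ is selected. At the right end, the log-likelihood ratio of $\vt_j$
to $\mu$ is at least
\[
  t\,\KL(\vt_j\|\tfrac12)\ \geq\ 2t\,4^{-j}\ >\ \gamma\ln j\ \geq\
  \ln(w_\mu/w_{\vt_j}),
\]
so $\mu$ is not selected. Thus the range contains numbers $b$ and $b+1$ such that
$\vt(t,b)=\frac12$, while $\vt(t,b+1)$ is a model $\nu$ with $w_\nu\leq w_\mu/2$.
We have $|b-\frac{t-1}2|\leq t2^{-j}+1$ and
$2(t2^{-j}+1)^2/(t-1)\leq\gamma^2\ln j+o(1)$. By (\ref{eqLLT}),
\[
  \beta_{t-1}(b)\ \geq\ \tfrac12\,t^{-1/2}j^{-\gamma^2}.
\]

Suppose that $x=x_{<t}$ contains $b$ ones. Then a change in step $t$ has
conditional probability at least $\frac12$. Moreover,
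\[
  \frac{\hyb(1|x)}{\hyb(0|x)}=\frac{\nu(x1)}{\mu(x0)}=\frac{\nu(x1)}{\mu(x1)}
  \geq\frac{w_\mu}{w_\nu}\geq2,
\]
and normalization preserves this ratio. The squared distance from
$(\frac12,\frac12)$ to the half-plane $\{(u,v):v\geq2u\}$ is $\frac1{20}$. So each
of the three quantities in the theorem grows by at least
$\frac1{40}t^{-1/2}j^{-\gamma^2}$ in step $t$. The steps $t_j<t\leq\gamma t_j$
together contribute at least $c_\gamma\sqrt{t_j}\,j^{-\gamma^2}$, where
$c_\gamma>0$ depends only on $\gamma$.

For large $n$, take the largest $j$ with $\gamma t_j\leq n$. Then $j\leq\ln n$, and
$t_j\geq n/(5\gamma)$ because $t_{j+1}/t_j\to4$. Hence all three quantities are
$\Omega(\sqrt n/(\ln n)^{\gamma^2})$. Since $\gamma>1$ was arbitrary, the assertion
follows.
\end{proof}

The prefix Kolmogorov complexity of $\vt_j$ satisfies
$K(\vt_j)\leq\log_2j+2\log_2\log_2j+O(1)$. So the weights $2^{-K(\vt)}$ meet the
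hypothesis, for every universal machine.

\begin{Cor}
Consider the Bernoulli class of all rational, or of all computable, parameters with
weights $2^{-K(\vt)}$, and let the data be fair coin flips. Then both $\E C_n$ and
$S_{1:n}(\hybn)$ are at least $\sqrt n/(\ln n)^{1+o(1)}$ and are $o(\sqrt n)$.
\end{Cor}

Here the estimator stabilizes almost surely, yet the expected total number of
changes is infinite. The hybrid predictions converge almost surely, but in the
terminology of \cite{PH05} they do not converge in mean sum.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Non-i.i.d.\ Classes}\label{secBeyond}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof of Lemma \ref{lemPot} uses that the observations may be permuted. Two
examples show that this is not an artifact. Each has a binary alphabet and just two
models $\mu$ and $\nu$ of equal weight, and $C_n$ is as in Definition \ref{defCD}.
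The first one keeps identical distributions and gives up independence.

\begin{Example}
Fix $n$, let $p=1-\frac1{2n}$, and choose $1<\kappa<1/p$. Let $\mu$ and $\nu$ be the
stationary Markov chains with transition probabilities
\[
  \mu(1|0)=\mu(0|1)=p,\qquad\nu(1|0)=p\kappa,\qquad\nu(0|1)=p/\kappa .
\]
The first symbol is $1$ with probability $\frac12$ under $\mu$ and
$\kappa^2/(1+\kappa^2)$ under $\nu$. Along the sequence $1010\ldots$, the ratio
$\nu/\mu$ therefore alternates between
\[
  \frac{2\kappa^2}{1+\kappa^2}>1\quad\text{and}\quad\frac{2\kappa}{1+\kappa^2}<1 .
\]
The data follow this sequence for $n$ steps with probability
$\frac12p^{n-1}\geq\frac14$. Thus $\E C_n\geq(n-1)/4$.
\end{Example}

The second example keeps independence. According to \cite[Corollary 23]{PH05}, MDL
stabilizes almost surely on every countable class of product measures which
contains $\mu$ and in which each model has its nonzero symbol probabilities bounded
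away from zero. By bounded convergence, $\E C_n=o(n)$ for such a class. No better
rate holds under these assumptions.

\begin{Prop}
Let $f(n)=o(n)$ and let $\mu$ be the fair coin. There is a product measure
$\nu=\prod_t\nu_t$ with $\frac12\leq\nu_t(1)\leq\frac7{12}$ for all $t$, such that
the class $\{\mu,\nu\}$ with equal weights has $\E C_n\geq f(n)$ for infinitely many
$n$.
\end{Prop}

\begin{proof}
Write $\nu_t(1)=(1+\delta_t)/2$. In step $t$, the ratio $\nu/\mu$ is multiplied by
$1+\delta_t$ if $x_t=1$ and by $1-\delta_t$ otherwise. We choose the $\delta_t$ in
stages. At the start of a stage, $\delta_1,\ldots,\delta_s$ are fixed, and we have a
string $y$ of length $s$ with $\nu(y)=\mu(y)$. Initially $y$ is empty.

Choose $L\geq2$ so large that $2^{-s}(L-1)/2\geq f(s+L)$, and put
$\delta_{s+i}=4^{i-L}/8$ for $1\leq i\leq L$. For $0<\delta\leq\frac18$, we have
$\frac89\delta\leq|\ln(1\pm\delta)|\leq2\delta$. So step $s+i$ moves $\ln(\nu/\mu)$
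by at least $\frac89\delta_{s+i}$, while the earlier steps of the stage together move
it by at most $\frac23\delta_{s+i}$. If the data begin with $y$, then $\nu$ is
therefore selected at time $s+i$ exactly if $x_{s+i}=1$. This gives
\[
  \E C_{s+L}\ \geq\ 2^{-s}\,\frac{L-1}2\ \geq\ f(s+L).
\]
After the string $y1^L$, the ratio has a value $R$ with $1<R<e^{1/6}$. Put
$\delta_{s+L+1}=1-1/R<\frac16$. Then the ratio after $y1^L0$ is one, and this string
starts the next stage.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We can now say how far the stabilization theorem of \cite{PH05} can be strengthened.
Under its own assumptions, the implied bound $\E C_n=o(n)$ is the best possible. For
i.i.d.\ classes containing the true distribution, the worst case has the order
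$\min\{n,N_\mu\sqrt n\}$, for each prior separately. The two factors have different
origins. The prior limits the expected number of false models which are ever
selected to $N_\mu$. The i.i.d.\ structure limits the number of returns to an
average of $O(\sqrt n)$ per model. Theorem \ref{thLower} shows that both limits can
be reached at once, as long as their product does not exceed $n$.

Only the first factor relies on the true distribution being in the class. Theorem
\ref{thRace} holds for any i.i.d.\ source and any additive criterion whose optimum
is attained and finite. It thus applies to misspecified MDL, and to empirical risk
minimization with a fixed penalty added to the cumulative loss. It would be
interesting to bound $\E D_n$ in these settings.

Our examples for general priors need large alphabets, and the converse in Theorem
\ref{thTest} uses an infinite observation space. For the binary alphabet, Theorem
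\ref{thHyb} reaches the integral test only up to a factor $(\ln n)^{o(1)}$. This
leaves the following question.

\begin{Problem}
Which nondecreasing functions are eventual lower bounds on $\E C_n$ for some
countable Bernoulli class containing the true distribution?
\end{Problem}

\end{document}
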